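# Differentiable Selections of Set-Valued Mappings: A Counterexample for the Steiner Selection and Two Repairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a multifunction from a normed space $X$ to $\mathbb R^n$ with non-empty compact convex values. Suppose that $F$ is upper Lipschitzian everywhere and semi-differentiable at the boundary points of its values. The main theorem of Dentcheva's preprint [4] asserts that the Steiner selection of $F$ is then Hadamard-directionally differentiable. We show that this is false, even for a Lipschitzian $F:\mathbb R\rightrightarrows\mathbb R^2$, and give short proofs of two corrected statements. First, the assertion and its derivative formula hold at $\bar x$ if the set $F(\bar x)$ is nondegenerate; polytopes and semi-algebraic sets are examples. Second, if $X$ is separable, the original assumptions on $F$ give other selections that are Hadamard-directionally differentiable everywhere. We also prove the second selection theorem of [4] in full by a single metric projection.

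**Keywords:** semi-differentiable multifunction, Steiner center, selections, Castaing representation

## 1 Introduction

If a convex set moves in a differentiable way, does its Steiner center do the same?

Continuous selections of convex-valued mappings go back to Michael [11], and Lipschitz-continuous ones are treated in [1]. Dommisch [8] constructs smooth selections from partitions of unity. Gautier and Morchadi [10] differentiate the Steiner selection when the multifunction has an affine approximation.

Dentcheva [4] starts instead from semi-differentiability, a notion due to Penot [12] and developed by Rockafellar [14]. Her main result, Theorem 3.11 of [4], answers our question affirmatively. Her second selection result, Theorem 4.3, gives a continuous selection that is directionally differentiable at one prescribed point. This work was published and continued in [5, 6, 7]. We have consulted only the abstracts of those papers, so all our comments concern the preprint [4].

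Our aim was a simpler proof of the main result. **No proof at full strength exists, because the statement is false.** We give a counterexample and then prove two narrower statements.

In section 2, we fix the notation and state the classical tools.

In section 3, we present the counterexample (Theorem 3.1). We then recover the conclusion of [4], including the formula, for arbitrary normed $X$ under one additional condition on the single set $F(\bar x)$ (Theorem 3.6).

In section 4, we prove Theorem 4.3 of [4] at full strength (Theorem 4.1). We also show that, for separable $X$, the assumptions of the main theorem yield everywhere directionally differentiable selections, which need not be Steiner selections (Theorem 4.4).

In section 5, we draw consequences for Castaing representations and stochastic programs.

No result of [4] is used in the proofs.

## 2 Semi-differentiable multifunctions

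Throughout, $X$ is a normed space and all multifunctions have non-empty closed convex values. We write $B$ for the closed unit ball of $\mathbb R^n$, $d_H$ for the Hausdorff distance, $pr_C$ for the metric projection, and $\sigma(p,C)=\sup_{y\in C}\langle p,y\rangle$. The normal and tangent cones are $N_C(y)$ and $T_C(y)$. Limits of sets are Kuratowski–Painlevé limits.

**Definition 2.1** *A multifunction $F:X\rightrightarrows\mathbb R^n$ is semi-differentiable at a point $(x,y)$ of its graph if*
$$DF(x,y;h)=\lim_{t\downarrow0,\;h'\to h}t^{-1}[F(x+th')-y]$$
*exists for each $h\in X$. A function $f$ is Hadamard-directionally differentiable at $x$ if*
$$f'(x;h)=\lim_{t\downarrow0,\;h'\to h}t^{-1}[f(x+th')-f(x)]$$
*exists for each $h\in X$.*

For compact-valued $F$, the assumptions of the main theorem of [4] at a point $x$ are:

- **(H1)** there is $L$ with $d_H(F(x'),F(x))\le L\|x'-x\|$ for all $x'$ near $x$;
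- **(H2)** $F$ is semi-differentiable at $(x,y)$ for every $y\in \operatorname{bd}F(x)$.

They imply semi-differentiability at interior points $y$ too, since a ball around $y$ remains in $F(x')$ for $x'$ near $x$. Unbounded values are handled in [4] by passing to a compact-valued subfunction $F_s$. Our results on compact values apply to that subfunction, and $F_s=F$ when $F$ is compact-valued.

We need three standard facts. In the first two, $C_i\to C$ are non-empty closed convex sets.

**(P)** *$pr_{C_i}a\to pr_Ca$ for every $a$.* Indeed, $d(a,C_i)\to d(a,C)$, so the projections are bounded and each cluster point is a nearest point of $C$ to $a$.

**(W)** (Wijsman; see [15, Corollary 11.35].) *For every $p$ we have $\liminf\sigma(p,C_i)\ge\sigma(p,C)$, and there are $q_i\to p$ with $\sigma(q_i,C_i)\to\sigma(p,C)$.*

**(A)** (Alexandrov; see [15, Chapter 13].) *Let $K$ be compact and convex. For almost every $p$, the function $\langle p,\cdot\rangle$ has a unique maximizer $y_p$ over $K$, and there is a symmetric matrix $A$ with*
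$$\sigma(p+u,K)=\sigma(p,K)+\langle u,y_p\rangle+\tfrac12\langle Au,u\rangle+o(\|u\|^2),$$
$$y_{p+u}=y_p+Au+o(\|u\|).$$
*The second expansion refers to those $u$ for which $y_{p+u}$ is unique.*

## 3 Steiner selections

The Steiner center of a compact convex set $C\subseteq\mathbb R^n$ is
$$st(C)=\int_\Sigma np\,\sigma(p,C)\,\alpha(dp),$$
where $\alpha$ is the uniform probability measure on the unit sphere $\Sigma$. It belongs to $C$ and is $d_H$-continuous [16]. The Steiner selection of $F$ is $f(x)=st(F(x))$.

Theorem 3.11 of [4] claims that, if (H1) and (H2) hold everywhere, then $f$ is Hadamard-directionally differentiable and
$$f'(x;h)=\int_\Sigma np\,\sigma\big(p,DF(x,y_p;h)\big)\,\alpha(dp),\tag{1}$$
where $y_p$ maximizes $\langle p,\cdot\rangle$ over $F(x)$.

### 3.1 A counterexample

**Theorem 3.1** *There is a Lipschitzian multifunction $F:\mathbb R\rightrightarrows\mathbb R^2$ with compact convex values that is semi-differentiable at every point of its graph, and whose Steiner selection has no right derivative at $0$.*

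**Proof:** Identify $\mathbb R^2$ with $\mathbb C$. For $k\ge2$, let $G_k$ be the set of $2^k$-th roots of unity and let $P_k$ be its convex hull. The outer unit normals of the edges of $P_k$ form the set $G_{k+1}\setminus G_k$. Let $Q_k$ be the convex hull of $P_k$ and the closed upper half of the unit disc. Put
$$\ell_k=4^{-k^2},\qquad t_k=4^{-k}\ell_k,\qquad K=\sum_{j\ge2}\ell_jP_j,\qquad K_k=\ell_kQ_k+\sum_{j\ne k}\ell_jP_j .$$
These Minkowski sums are compact and convex, and $K\subseteq K_k$.

Let $d_k(\varphi)\le\pi2^{-k}$ be the distance from $\varphi$ to $2\pi2^{-k}\mathbb Z$. Then
$$\sigma(e^{i\varphi},K_k)-\sigma(e^{i\varphi},K)=\begin{cases}\ell_k(1-\cos d_k(\varphi)),&0\le\varphi\le\pi,\\0,&\pi\le\varphi\le2\pi.\end{cases}\tag{2}$$
In particular, $d_H(K,K_k)\le5t_k$.

The intervals $I_k=[t_k/2,2t_k]$ are disjoint. Set $F(x)=K$ outside them. On $I_k$, set
$$F(x)=(1-\theta(x))K+\theta(x)K_k,$$
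where $\theta$ equals $1$ at $t_k$, vanishes at both ends of $I_k$, and is affine on either side of $t_k$. The slopes of $\theta$ are at most $2/t_k$ in absolute value, so $F$ is Lipschitzian with constant $10$.

*Claim 1: $f$ has no right derivative at $0$.*

On half of the interval $[\pi/4,3\pi/4]$ we have $d_k\ge\pi2^{-k-1}$, and there $1-\cos d_k\ge2d_k^2/\pi^2\ge4^{-k}/2$. By (2), the second coordinate of $f(t_k)-f(0)$ is
$$\frac{\ell_k}{\pi}\int_0^\pi\sin\varphi\,(1-\cos d_k(\varphi))\,d\varphi\ \ge\ \frac{\ell_k}{\pi}\cdot\frac\pi4\cdot\frac12\cdot\frac{4^{-k}}2=\frac{t_k}{16}.$$
On the other hand, $f(2t_k)=f(0)$. This proves the claim.

*Claim 2: Let $y\in K$, let $p\in N_K(y)$ be a unit vector, and let $p_k$ be a point of $G_k$ nearest to $p$. For all large $k$,*
$$\sigma(p_k,K_k)-\langle p_k,y\rangle\le4^{-k}t_k.\tag{3}$$

Write $y=\sum\ell_jy_j$ with $y_j\in P_j$. Then $p\in N_{P_j}(y_j)$ for every $j$. We estimate the left side of (3) summand by summand.

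- Let $j<k$. The unit vectors of $N_{P_j}(y_j)$ form a closed arc, possibly a single point, whose ends lie in $G_{j+1}\subseteq G_k$. This arc contains $p$, hence also $p_k$. The summand contributes $0$.
- Let $j=k$. The vector $p$ is an edge normal of at most one of the polygons. So for large $k$ we have $y_k=p_k$, and $\sigma(p_k,Q_k)=1=\langle p_k,y_k\rangle$. The summand contributes $0$.
- The summands with $j>k$ contribute at most $2\sum_{j>k}\ell_j\le4\ell_{k+1}=4^{-k}t_k$.

*Claim 3: $F$ is semi-differentiable at every point $(x,y)$ of its graph.*

As $F$ is Lipschitzian, it suffices to show that $t^{-1}[F(x+th)-y]$ converges for each fixed $h$.

Suppose $x\neq0$ or $h\le0$. For small $t$ and $0<\lambda<1$ we have
$$F(x+\lambda th)=(1-\lambda)F(x)+\lambda F(x+th)\supseteq(1-\lambda)y+\lambda F(x+th).$$
Thus the quotients increase as $t\downarrow0$, and so they converge.

By homogeneity, only $x=0$, $h=1$ remains. We show that the limit is $T_K(y)$. The lower limit contains $T_K(y)$ because $F(t)\supseteq K$.

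Conversely, let $s_m\downarrow0$, $w_m\in F(s_m)$ and $(w_m-y)/s_m\to z$. For large $m$, define $k=k(m)$ by $t_k/2\le s_m<t_{k-1}/2$. Then $k\to\infty$ and $w_m\in K_k$. For each unit vector $p\in N_K(y)$, inequality (3) gives
$$\langle p_k,(w_m-y)/s_m\rangle\le2\cdot4^{-k}.$$
Since $p_k\to p$, we obtain $\langle p,z\rangle\le0$. Hence $z$ lies in the polar cone of $N_K(y)$, which is $T_K(y)$. □

The example also refutes Corollaries 3.12 and 3.13 of [4]. The proof in [4] breaks where it asserts that maximizers over $F(x+th)$ stay within $O(t)$ of maximizers over $F(x)$. Daniilidis and Quincampoix [3, Example 5.1] already observed that maximizers can move by $\sqrt t$. Theorem 3.1 shows that the conclusion itself fails.

Shapiro [18] used a planar set with infinitely many edges to obtain a directionally nondifferentiable metric projection. Here the edge normals are dense, and a new generation of edges moves at each time scale.

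### 3.2 Differentiability at nondegenerate values

Let $K$ be compact and convex, and suppose that $p$ has a unique maximizer $y_p$ over $K$. The function
$$\gamma_p(q)=\sigma(q,K)-\langle q,y_p\rangle$$
is non-negative and vanishes exactly on $N_p:=N_K(y_p)$.

**Definition 3.2** *The set $K$ is nondegenerate if, for almost every $p\in\mathbb R^n$,*

*(a) $p$ lies in the relative interior of $N_p$;*

*(b) there is $c>0$ with $\gamma_p(q)\ge c\,d(q,N_p)^2$ for all $q$ near $p$.*

Condition (a) in fact holds almost everywhere for every $K$ [9], so the real restriction is (b).

**Example 3.3** Polytopes are nondegenerate, since almost every $p$ is an interior point of $N_p$.

**Example 3.4** So is $K=C+\rho B$, for any compact convex $C$ and any $\rho>0$. A ball of radius $\rho$ in $K$ contains $y_p$, whence
$$\gamma_p(q)\ge\rho\big(\|q\|-\langle q,p\rangle/\|p\|\big).$$
Thus $N_p=\mathbb R_+p$, and $\gamma_p(q)\ge\rho\,d(q,N_p)^2/(2\|q\|)$ near $p$.

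**Example 3.5** So is every semi-algebraic compact convex set; compare the genericity results of Bolte, Daniilidis and Lewis [2]. Outside a closed null set, the semi-algebraic function $\sigma=\sigma(\cdot,K)$ is $C^2$ and its Hessian has locally constant rank. Fix such a $p$ and let $A=\nabla^2\sigma(p)$.

Near $p$, the cone $N_p$ is the level set $\{\nabla\sigma=y_p\}$. By the constant rank theorem, it is a manifold with tangent space $\ker A$ at $p$. Being convex, it coincides with $p+\ker A$ near $p$, which gives (a). The Hessian is uniformly positive definite on $(\ker A)^\perp$ near $p$, so Taylor's formula at $pr_{N_p}q$ gives (b).

**Theorem 3.6** *Let $F:X\rightrightarrows\mathbb R^n$ have compact convex values and satisfy (H1) and (H2) at $\bar x$. If $F(\bar x)$ is nondegenerate, then the Steiner selection is Hadamard-directionally differentiable at $\bar x$, and (1) holds at $\bar x$.*

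**Proof:** Fix $t_i\downarrow0$ and $h_i\to h$. Put $s_i=\sqrt{t_i}$, $K=F(\bar x)$ and $K_i=F(\bar x+t_ih_i)$. By (H1), we may assume $d_H(K_i,K)\le Mt_i$ for some $M$ and all $i$. For $p\ne0$ with unique maximizer $y_p$ over $K$, define
$$g_i^p(q)=\sigma\big(q,\,t_i^{-1}(K_i-y_p)\big),\qquad a(p)=\sigma\big(p,DF(\bar x,y_p;h)\big).$$
Then
$$|g_i^p(q)-t_i^{-1}\gamma_p(q)|\le M\|q\|.\tag{4}$$
In particular, $g_i^p(p)=t_i^{-1}[\sigma(p,K_i)-\sigma(p,K)]$ is bounded by $M\|p\|$. By homogeneity and dominated convergence, it suffices to prove that $g_i^p(p)\to a(p)$ for almost every $p\in\mathbb R^n$.

The sets $t_i^{-1}(K_i-y_p)$ meet $MB$, so their limit is non-empty. By (W), $\liminf g_i^p(p)\ge a(p)$, and so $a(p)$ is finite. Only the upper estimate remains.

*Claim 1: If $p$ satisfies (a) and (b), there are $q_i=p+O(s_i)$ with $\limsup g_i^p(q_i)\le a(p)$.*

By (W), choose $r_i\to p$ with $g_i^p(r_i)\to a(p)$, and let $n_i=pr_{N_p}r_i$. Then $n_i\to p$. By (4), $\gamma_p(r_i)=O(t_i)$, so (b) gives $r_i-n_i=O(s_i)$. Put
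$$\varepsilon_i=\|p-n_i\|^{1/2},\qquad m_i=p-(1-\varepsilon_i)n_i=\varepsilon_ip+(1-\varepsilon_i)(p-n_i).$$
Then $m_i\to0$. Moreover, $m_i\in N_p$ for large $i$ by (a), because $\|p-n_i\|=\varepsilon_i^2$. Define
$$q_i=(1-\varepsilon_i)r_i+m_i=p+(1-\varepsilon_i)(r_i-n_i).$$
Sublinearity and (4) yield
$$g_i^p(q_i)\le(1-\varepsilon_i)g_i^p(r_i)+M\|m_i\|\to a(p),$$
which proves the claim.

If $p$ is an interior point of $N_p$, then $n_i=r_i$ and $q_i=p$ for large $i$. **For polytopes the proof therefore ends here.**

*Claim 2: $\limsup g_i^p(p)\le a(p)$ for almost every $p$.*

Suppose not. By Claim 1 and countable subadditivity, there are a rational $b$, an integer $R$ and a non-null set $E$ such that every $p\in E$ has the following properties:

- the expansions (A) hold at $p$;
- $\limsup g_i^p(p)>b$;
- for each $i\ge R$ there is $q$ with $\|q-p\|\le Rs_i$ and $g_i^p(q)\le b$.

By Lebesgue's density theorem, some $p\in E$ is a density point of $\operatorname{cl}E$. Fix this $p$ and its matrix $A$. Pass to a subsequence along which $g_i^p(p)\to\beta>b$.

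Let $z_i$ maximize $\langle p,\cdot\rangle$ over $K_i$. For fixed $u$,
$$\langle p+s_iu,z_i\rangle\le\sigma(p+s_iu,K)+Mt_i\|p+s_iu\|,\qquad \langle p,z_i\rangle\ge\sigma(p,K)-Mt_i\|p\|.$$
Subtracting and using (A), we get
$$\langle u,(z_i-y_p)/s_i\rangle\le\tfrac12\langle Au,u\rangle+2M\|p\|+o(1).$$
Hence $(z_i-y_p)/s_i$ is bounded and its cluster points are orthogonal to $\ker A$. As $A$ is symmetric, along a further subsequence we have $z_i=y_p+s_iAv+o(s_i)$ for some $v$.

By density, there are $p_i\in E$ with $p_i=p+s_iv+o(s_i)$. The second expansion in (A) gives $z_i-y_{p_i}=o(s_i)$. Since $p_i\in E$, there are $q_i$ with $\|q_i-p_i\|\le Rs_i$ and $g_i^{p_i}(q_i)\le b$. In particular, $q_i-p=O(s_i)$. Therefore
$$bt_i\ \ge\ \langle q_i,z_i-y_{p_i}\rangle\ =\ \langle p,z_i-y_{p_i}\rangle+o(t_i)\ \ge\ \sigma(p,K_i)-\sigma(p,K)+o(t_i)\ =\ \beta t_i+o(t_i).$$
This contradicts $\beta>b$. □

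The results of [10] and [3] strengthen the assumptions on how $F$ varies, by requiring an affine approximation or Lipschitzian maximizers, respectively. Theorem 3.6 keeps the assumptions of [4] on how $F$ varies and restricts only the shape of one value. By Theorem 3.1, this restriction cannot simply be dropped. We do not claim that it is the weakest possible one.

## 4 Selections via projections and partitions of unity

We begin with Theorem 4.3 of [4]. The statement below contains it, and omits its assumptions of semi-differentiability at other points and of $DF\ne\{0\}$.

**Theorem 4.1** *Let $F:X\rightrightarrows\mathbb R^n$ be lower semi-continuous, with closed graph and non-empty closed convex values. Let $F$ be semi-differentiable at a point $(\bar x,\bar y)$ of its graph. Then $f(x)=pr_{F(x)}\bar y$ is a continuous selection with $f(\bar x)=\bar y$. It is Hadamard-directionally differentiable at $\bar x$, and*
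$$f'(\bar x;h)=pr_{DF(\bar x,\bar y;h)}0\in DF(\bar x,\bar y;h).$$

**Proof:** The assumptions give $F(x')\to F(x)$ as $x'\to x$, so $f$ is continuous by (P).

Since $0\in DF(\bar x,\bar y;0)$, there is $\delta>0$ with $d(\bar y,F(\bar x+th))\le t$ whenever $0<t\le\delta$ and $\|h\|\le\delta$. Thus $d(\bar y,F(x))\le\|x-\bar x\|/\delta$ near $\bar x$, and every set $DF(\bar x,\bar y;h)$ is non-empty. Projections commute with translations and dilations, so
$$t^{-1}[f(\bar x+th')-\bar y]=pr_{\,t^{-1}[F(\bar x+th')-\bar y]}\,0 .$$
Now apply (P). □

This $f$ is a translate of the minimal selection of [1], and the rescaling is familiar from the differentiation of projections at boundary points [17]. We claim no novelty for either idea.

We turn to differentiability at all points at once. Call a function on an open subset of $X$ *regular* if it is Hadamard-directionally differentiable at each point. Regular functions are continuous. The norm is regular, and regularity is preserved by sums, products, and finite maxima and minima.

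The first lemma is the usual gluing argument, as in [11, 8].

**Lemma 4.2** *Let $U$ be open in a separable normed space, and let $g:U\to\mathbb R^n$ and $\eta:U\to(0,\infty)$ be continuous. Suppose that near each $x\in U$ the multifunction $F$ has a regular selection $f_x$ with $\|f_x(x)-g(x)\|<\eta(x)$. Then $F$ has a regular selection $f$ on $U$ with $\|f-g\|<\eta$.*

**Proof:** Cover $U$ by countably many open balls $B(x_j,r_j)$ such that $f_{x_j}$ is defined and satisfies $\|f_{x_j}-g\|<\eta$ on $B(x_j,3r_j)\subseteq U$. Put
$$\phi_j(x)=\min\{1,\max\{0,2-\|x-x_j\|/r_j\}\},\qquad\psi_j=\phi_j\prod_{l<j}(1-\phi_l).$$
The $\psi_j$ form a locally finite regular partition of unity on $U$. Take $f=\sum_j\psi_jf_{x_j}$. □

The second lemma rests on an error bound of Robinson's type [13].

**Lemma 4.3** *Let $F$ be compact-valued and satisfy (H1) and (H2) at all points near $\bar x$. Let $H$ be a hyperplane with points of $F(\bar x)$ strictly on both sides. Then $G(x)=F(x)\cap H$ is non-empty and satisfies (H1) and (H2) at all points near $\bar x$, as a multifunction into $H$.*

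**Proof:** There are $\delta,\Delta>0$ such that, for $x$ near $\bar x$, the set $F(x)$ has diameter at most $\Delta$ and has points at distance at least $\delta$ on both sides of $H$. Moving from $y\in F(x)$ towards such a point on the opposite side gives $d(y,G(x))\le(\Delta/\delta)\,d(y,H)$. Taking $y=pr_{F(x)}w$, we obtain
$$d(w,G(x))\le(1+\Delta/\delta)\,d(w,F(x))\qquad\text{for all }w\in H.\tag{5}$$
This proves (H1) for $G$.

For $y\in G(x)$, the upper limit of the difference quotients of $G$ lies in $DF(x,y;h)\cap(H-y)$. If $z$ belongs to this intersection, then (5) with $w=y+tz$ gives $d(y+tz,G(x+th'))=o(t)$ as $t\downarrow0$, $h'\to h$. So $z$ belongs to the lower limit. □

**Theorem 4.4** *Let $U$ be open in a separable normed space. Let $F:U\rightrightarrows\mathbb R^n$ have compact convex values and satisfy (H1) and (H2) at every point. For each continuous selection $g$ and each continuous $\eta:U\to(0,\infty)$, there is a regular selection $f$ with $\|f-g\|<\eta$.*

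**Proof:** We use induction on $n$, the case $n=0$ being trivial. By Lemma 4.2, it suffices to find a suitable selection near each $\bar x\in U$.

Suppose that $F(\bar x)$ is not a singleton. Choose $c$ in the relative interior of a proper segment in $F(\bar x)$, with $\|c-g(\bar x)\|<\eta(\bar x)/2$. Let $H$ be the hyperplane through $c$ orthogonal to this segment. By Lemma 4.3, the induction hypothesis applies near $\bar x$ to $G=F\cap H$ and to its continuous selection $pr_{G(\cdot)}c$. With tolerance $\eta(\bar x)/2$, it gives the required local selection. In particular, the theorem holds in dimension $n$ for multifunctions without singleton values.

Now let $V$ be the open set where $\operatorname{diam}F>0$, and let $s$ be the Steiner selection. By the case just proved, there is a regular selection $f_0$ on $V$ with $\|f_0-s\|<(\operatorname{diam}F)^2$. Extend it by $f_0=s$ on $U\setminus V$. At a point $\bar x\in U\setminus V$, condition (H1) gives
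$$\|f_0(x)-s(x)\|\le4L^2\|x-\bar x\|^2\qquad\text{for }x\text{ near }\bar x.$$
A singleton is a polytope, so $s$ is Hadamard-directionally differentiable at $\bar x$ by Theorem 3.6. Hence so is $f_0$. Thus $f_0$ is regular on $U$, and $f_0(\bar x)=g(\bar x)$ whenever $F(\bar x)$ is a singleton. This supplies the remaining local selections. □

The two repairs complement each other. Theorem 3.6 retains the Steiner selection and formula (1), but restricts the value $F(\bar x)$. Theorem 4.4 allows all compact convex values, but needs separability and gives no formula.

## 5 Castaing representations and two-stage programs

For separable $X$, the representation sought in Theorem 5.4 of [4] exists if one does not insist on Steiner selections.

**Corollary 5.1** *Under the assumptions of Theorem 4.4, there are countably many regular selections $f_k$ such that, for all $x\in U$ and $h\in X$,*
$$F(x)=\operatorname{cl}\{f_k(x):k\ge1\},\qquad f_k'(x;h)\in DF(x,f_k(x);h).$$

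**Proof:** Apply Theorem 4.4 to $g=pr_{F(\cdot)}a$ and $\eta=1/m$, for all $a\in\mathbb Q^n$ and all integers $m\ge1$. The resulting values are dense in $F(x)$, because $\|pr_{F(x)}a-y\|\le\|a-y\|$ for $y\in F(x)$. The inclusion follows from Definition 2.1. □

Finally, consider the two-stage programs of Theorem 6.4 of [4]. The unperturbed solution set there is
$$\operatorname{argmin}\{g(x):x\in C,\ Ax=\chi_*\},$$
where $g$ is convex quadratic and $C$ is a bounded polyhedron. This set is a polytope. The additional hypothesis of Theorem 3.6 therefore holds automatically in that application, and only the part of the proof ending with Claim 1 is needed.
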